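# Myopic Marking Rules Need at Least $m^{1/3-o(1)}$ Primal-Dual Iterations on Uniform Random Assignment Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*We study the assignment algorithm that alternates a complete shortest route computation with a maximum matching of the admissible cells. Weintraub observed that a version of it took fewer than $m^{1/2}$ iterations on random $m\times m$ matrices, and that the choice of the matching affects this number.*

*We prove a limit on what this choice can achieve. For independent uniform or exponential costs, every rule that chooses the matching without reading the rows left unmatched needs at least $m^{1/3}/(\log m)^4$ iterations, with probability tending to one. The rule may be randomized and may use unlimited computation.*

*The proof rests on a parametric analysis of the dual variables, valid simultaneously for all the nearly complete matchings that the algorithm might reach.*

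## INTRODUCTION

Weintraub [12] finds shortest routes by applying the flow algorithm of [5,11] to an assignment problem. An iteration updates all dual variables and then marks as many independent admissible cells as possible. Correlated costs can force a number of iterations of order $m$. On random costs he observed fewer than $m^{1/2}$, using an additional step that moves marks in order to save iterations.

It is natural to ask whether a better placement of the marks could give $O(\log m)$ iterations. Random assignment problems are easy in other respects. They can be solved in expected time $O(m^2\log m)$ [7], and a bounded number of belief propagation iterations comes within any fixed accuracy of the optimum [10]. We know of no earlier polynomial lower bound on the number of iterations of the present algorithm for independent, identically distributed costs.

We show that at least $m^{1/3}/(\log m)^4$ iterations are needed, with probability tending to one, for a class of costs that includes the uniform and exponential ones. The bound holds for every *myopic* rule, that is, every rule that places the marks without reading the rows that remain unmarked. Such a rule may also move old marks. Weintraub's own test for moving a mark does read those rows, and is not covered.

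The proof uses the sum of the column values as a clock. When $k$ rows are unmarked, the clock must advance by a constant before half of them become marked. The search from one unmarked column advances it by at most about $1/k$. The main step is a parametric analysis, which shows that all $k$ searches together advance it by at most $1/k+\sqrt{k/m}$, up to logarithmic factors. The two terms balance at $k=m^{1/3}$.

Several tools are borrowed. Dual variables are bounded by expansion, as in [6]. Exposing random costs gradually is a familiar device; see [3,7] for related uses. The change of variables from costs to dual variables and a tree, with its matrix-tree determinant, is adapted from Mordant [9], and related trees are studied in [4]. Our determinant is a weighted form of that of a threshold graph [8].

## 1. THE ALGORITHM AND ITS MARKING RULES

### a) The Algorithm:

Let $D=(d_{ij})$ be a nonnegative $m\times m$ matrix. A *marking* is a set of cells with at most one in each row and column. Rows and columns without a mark are *free*. Starting from $M_0=\emptyset$, iteration $t$ has two steps.

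1) Form a network with an arc of length $d_{ij}$ from row $i$ to column $j$ for every cell, and a reverse arc of length $-d_{ij}$ for every cell of $M_{t-1}$. Let $U_i^t$ and $V_j^t$ be the distances of the rows and columns from the set of free rows. A cell is *admissible* if $d_{ij}+U_i^t-V_j^t=0$.

2) Choose a largest marking $M_t$ of admissible cells, keeping every marked row marked. Stop if $|M_t|=m$.

This is the algorithm of [12] without its Step 6', with the row and column values accumulated over the iterations. The usual induction on reduced lengths shows that $d_{ij}+U_i^t-V_j^t\ge0$, that the values are nonnegative and nondecreasing in $t$, that $U^t$ vanishes on the free rows, and that $M_{t-1}$ is admissible.

An iteration is *nondegenerate* if the admissible cells, viewed as edges between rows and columns, form a forest with one free row in each tree. Each free column $j$ then has a unique shortest path $P_j$ from a free row, called its *root*. Paths with different roots are disjoint. Hence the row set $I_t$ of $M_t$ consists of the rows of $M_{t-1}$ and all the roots.

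The symmetric difference of $M_{t-1}$ and $M_t$ consists of alternating paths. Since no marked row becomes free, each of them ends at a free column $j$ and is a final part of $P_j$. Thus
$$M_t\subseteq M_{t-1}\cup\bigcup_jP_j. \tag{1}$$
All possible choices of $M_t$ can therefore be listed from the rows in $I_t$.

A marking rule is *myopic* if it makes this choice as a function of $M_0,\dots,M_{t-1}$, the set $I_t$, the entries in the rows of $I_t$, and random numbers independent of $D$. In a degenerate iteration it may make any choice.

For example, the rule may augment from each root to the free column of least index, to a random one, or along the path of least cost or fewest arcs. It may also shift marks along the unused paths in any way computed from these data.

### b) Random Costs:

We assume throughout that the entries of $D$ are independent and satisfy:

i) The off-diagonal entries have a fixed distribution function $F$, with $F(0)=0$ and with density $1+O(x)$ on some interval $[0,x_0]$.

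ii) The diagonal entries have the same distribution, or all equal a fixed positive constant.

Uniform costs on $(0,1)$ and exponential costs qualify. Adding a constant to all costs, or rescaling them, does not affect the algorithm. Hence we also cover networks with $d_{ii}=0$ in which each arc is present with a fixed positive probability and has cost uniform on $(-p,1-p)$, where $0<p<1$. Absent arcs receive a large constant cost.

*Theorem 1: Let the costs satisfy i) and ii), let the marking rule be myopic, and let $k$ be an integer with $\lfloor m^{1/3}\rfloor\le k\le m/(\log m)^8$. With probability tending to one as $m\to\infty$, at least*
$$\frac{\sqrt{m/k}}{(\log m)^4}$$
*iterations end with between $k/2$ and $k$ free rows. In particular, the algorithm takes at least $m^{1/3}/(\log m)^4$ iterations with probability tending to one.*

The proof is completed in Section 3. From now on $k$ is in this range, $m$ is sufficiently large, and
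$$\lambda=\log m,\qquad L=100\lambda^2,\qquad \tau=L/m,\qquad R=\lceil\log_2m\rceil .$$
Inequalities between vectors are understood coordinatewise.

*Lemma 1: With probability tending to one, all values $V_j^t$ are at most $\tau$ and all iterations are nondegenerate.*

*Proof:* Call a row and a column neighbors if their cell costs at most $\gamma=20\lambda/m$. Off the diagonal this has probability at least $19\lambda/m$. For $s\le0.3m$, the probability that some $s$ rows have fewer than $2s$ neighbors is at most $m^{3s}e^{-19\lambda s/3}\le m^{-3s}$. The same holds for columns. Summing over $s$, we may assume that no such set exists.

In the last iteration there is a complete admissible assignment, and some row has $U_i=0$. The neighbors of rows with $U_i\le x$ have $V_j\le x+\gamma$, and the rows assigned to these columns have $U_i\le x+\gamma$. By repeated doubling, more than half the columns have $V_j\le R\gamma$.

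Likewise, the neighbors of columns with $V_j\ge x$ have $U_i\ge x-\gamma$, and their assigned columns have $V_j\ge x-\gamma$. So more than half the columns have $V_j\ge\max V-R\gamma$. It follows that $\max V\le2R\gamma\le\tau$. By monotonicity this bound holds in every iteration.

Admissible cells thus cost at most $\tau$. A circuit of them, or a path of them between two free rows, would make an alternating sum of such costs vanish. This has probability zero. ∎

We disregard such ties from now on.

### c) Relation to an Ascending Process:

Let $M$ be a marking with marked columns $J$ and free columns $C$. Write $i(u)$ for the row assigned to $u\in J$. Form a network on the columns, with arcs $(w,u)$ for $u\in J$ and $w\ne u$, of length
$$\ell(w,u)=d_{i(u)w}-d_{i(u)u}.$$
Given nonnegative numbers $v=(v_j)_{j\in C}$, consider the system
$$Z_j=v_j\quad(j\in C),\qquad Z_u\ge d_{i(u)u},\quad Z_u\ge Z_w-\ell(w,u)\quad(u\in J,\ w\ne u). \tag{2}$$
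It is solvable exactly when the network has no negative circuit, that is, when $M$ is an optimal assignment of its own rows and columns. We then call $M$ *optimal*. If $\delta$ denotes distance in this network, the least solution is
$$Z_u(M,v)=\max\Big\{\max_{w\in J}\big(d_{i(w)w}-\delta(w,u)\big),\ \max_{j\in C}\big(v_j-\delta(j,u)\big)\Big\}. \tag{3}$$

For any vector $Z$, put
$$S(Z)=\sum_uZ_u,\qquad x_i(Z)=\max\{0,\ \max_w(Z_w-d_{iw})\}.$$
A cell $(iu)$ is *tight* if $d_{iu}+x_i(Z)=Z_u$. The inequalities in (2) say that the marked cells are tight. We say that $M$ *supports* $Z$ if $Z=Z(M,v)$ for some $v$, and $x_i(Z)=0$ for every free row $i$.

*Lemma 2: Suppose $M$ supports $Z$. Let $M'$ be a marking of tight cells whose rows include those of $M$. Then $M'$ supports $Z$.*

*Proof:* The condition on free rows is inherited, and $Z$ solves a system (2) for $M'$. Let $Z'$ be the least solution of that system, and suppose that $Y=\{u:Z'_u<Z_u\}$ is nonempty. Let $H$ be the set of rows that $M'$ assigns to $Y$.

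For $i\in H$ we have $x_i(Z)>x_i(Z')\ge0$, so $i$ is marked in $M$. If $(iw)$ is tight for $Z$, then $Z'_w\le d_{iw}+x_i(Z')<Z_w$, so $w\in Y$. Since $|H|=|Y|$, the marking $M$ also assigns $H$ to $Y$. Decreasing $Z$ on $Y$ by a small common amount now preserves (2) for $M$. This contradicts the minimality of $Z$. ∎

The markings of the algorithm can be generated by the following *ascending process*, which starts at $Z=0$. In iteration $t$, let $M=M_{t-1}$ and take its free columns $j$ in turn. Raise $v_j$ continuously, keeping $Z=Z(M,v)$, until
$$v_j-\delta(j,u)=d_{bu}\quad\text{for some free row $b$ and some column $u$.} \tag{4}$$
When all free columns have been treated, choose $M_t$ by the marking rule.

We verify this by induction, assuming that $M$ supports $Z$ at the start of the iteration. By (3) and (4) it does so throughout. Since $V_j^t=\min_{b,u}(d_{bu}+\delta(j,u))$, the rise ends at $v_j=V_j^t$, and $b$ is the root of $j$. The inequalities (2) along $P_j$, together with $Z_u\le d_{bu}$, then add up to an equality. So the cells of $P_j$ are tight for the rest of the iteration. By (1) and Lemma 2, $M_t$ supports the final vector.

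We halt the process if a coordinate of $Z$ is about to exceed $\tau$. Since $V^t$ satisfies the inequalities of (2), we have $Z\le V^t$. Thus the process is not halted in the event of Lemma 1.

A row is *closed* until it is first found as a root, and *open* afterwards. A closed row $b$ opens exactly when some $Z_u$ first reaches $d_{bu}$, and we then reveal all its entries. As the rule is myopic, the course of the process up to the next opening is determined by the open rows and the rule's random numbers. Hence, given the history, the closed rows are independent, each conditioned only on $d_{bu}>Z_u$ for all $u$.

Let $Z'$ be determined by the history, with $Z\le Z'\le\tau$, and put $\sigma=S(Z')-S(Z)$. A given closed row has all its entries above $Z'$ with probability
$$\rho=\prod_u\frac{1-F(Z'_u)}{1-F(Z_u)},$$
where one factor is omitted if the diagonal is constant. By i),
$$e^{-(1+O(\tau))\sigma}\le\rho\le e^{-(\sigma-\tau)/2}. \tag{5}$$

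## 2. PARAMETRIC ANALYSIS

We now compare raising the values of all free columns with raising only one of them. The comparison holds simultaneously for all markings, so it does not matter how the algorithm arrives at a particular one.

*Theorem 2: Let the costs satisfy i) and ii), and let $k$ be as in Theorem 1. There is a constant $c$ such that the following holds with probability tending to one.*

*Let $M$ be any optimal marking with between $1$ and $k$ free columns. Let $0\le v\le v'$ satisfy*
$$Z(M,v')\le\tau,\qquad S(Z(M,v))\ge\log(m/k)-1 .$$
*Let $\mu$ be the largest increase of $S(Z(M,v))$ obtained by raising a single $v_j$ to $v'_j$. Then*
$$S(Z(M,v'))-S(Z(M,v))\le cL\big(\mu+\lambda^{3/2}\sqrt{k/m}\,\big).$$

### a) Reduction to Exponential Costs:

The assertion depends only on the positions and values of the costs not exceeding $\tau$. Indeed, for a solution of (2) bounded by $\tau$, a more costly cell cannot be marked and its inequality is redundant.

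For one entry, the chi-square distance between the laws of these data under $F$ and under the exponential distribution of mean one is $O(\tau^3)$. For the whole matrix the total variation distance is therefore $O(\sqrt{m^2\tau^3})=o(1)$.

We shall prove Theorem 2 for exponential costs with failure probability at most $m^{-k}+5^{-m}$. This also settles the case of a constant diagonal. For that case, condition the exponential matrix on all diagonal entries exceeding $\tau$, an event of probability $e^{-L}$, and apply the same comparison off the diagonal.

In the rest of this section all costs are exponential. For a nonnegative vector $Z$, let $q$ be its $\lceil m/100\rceil$-th smallest coordinate. A column is *low* if $Z_u<q$, and *high* otherwise. Fewer than $m/100$ columns are low. Define
$$a(x)=\exp\Big(-\sum_w(Z_w-x)^+\Big),\qquad\alpha=e^{-1000}.$$
We call $Z$ *regular* if $Z\le\tau$, $a(0)\le3k/m$ and $a(q)\ge\alpha$.

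*Lemma 3: Except with probability $5^{-m}$, every vector $Z(M,v)$, with $M$ optimal and having at most $k$ free columns, satisfies $a(q)\ge\alpha$.*

*Proof:* At least $m/200$ marked columns have $Z_u\le q$. Their rows form a set $H$ on which $x_i(Z)\le q$. Hence $Z_w-q\le\min_{i\in H}d_{iw}$ for all $w$.

For a fixed $H$ these $m$ minima are independent exponentials of rate at least $m/200$. By the Chernoff bound their sum exceeds 1000 with probability at most $(5e^{-4})^m$. There are at most $2^m$ sets $H$, and $10e^{-4}<1/5$. ∎

### b) The Distribution of the Tight Cells:

Fix a set $I$ of rows, a set $J$ of equally many columns, and values $v$ on the complement $C$ of $J$. Let $M$ be the optimal assignment of $I$ to $J$, and let $Z=Z(M,v)$. We index each marked row by its column, writing $d_{uw}$ for $d_{i(u)w}$. By the minimality of $Z$,
$$x_u:=Z_u-d_{uu}=\max\{0,\ \max_{w\ne u}(Z_w-d_{uw})\}\qquad(u\in J). \tag{6}$$
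Call $o_{uw}=Z_w-d_{uw}$ the *offer* of $w$ to $u$. The *parent* $p(u)$ is the column $w\ne u$ making the largest offer if $x_u>0$, and is the symbol $0$ otherwise. The parents form no circuit, since such a circuit would have length zero.

We compare these variables with an independent model $Q_Z$. In this model, for all $u\in J$ and all $w$, including $w=u$, we put
$$o_{uw}=\min(Z_u,Z_w)-E_{uw},$$
where the $E_{uw}$ are independent exponentials of mean one. We let $x_u=\max\{0,\max_wo_{uw}\}$, and let $p(u)$ be the maximizing column, or $0$ if $x_u=0$. Let $\mathcal F$ be the event that the parents form no circuit or loop.

*Lemma 4: Given $M$ and $Z$, the offers $o_{uw}$ with $w\ne u$ have the law $Q_Z(\,\cdot\mid\mathcal F)$. Moreover, $Q_Z(\mathcal F)\ge a(0)$.*

*Proof:* Fix $M$. Keep the costs $d_{uw}$ with $w\ne u$, and replace the variables $d_{uu}$ by the $Z_u$, $u\in J$. By (6) this map is one to one.

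Up to null sets, its image is the set where the maximum $x_u$ in (6) is less than $Z_u$ for every $u$, and the parents form no circuit. Indeed, on this set the costs $d_{uu}=Z_u-x_u$ make $Z$ a solution of (2), and induction along the parents shows that it is the least one.

For fixed parents, $d_{uu}$ equals $Z_u-Z_{p(u)}+d_{up(u)}$ or $Z_u$. The Jacobian is thus triangular in a suitable order, with determinant one. The new density on the image is
$$\prod_{u\in J}\Big(e^{-(Z_u-x_u)}\prod_{w\ne u}e^{-d_{uw}}\Big).$$
For fixed $Z$, the conditions $x_u<Z_u$ restrict each $d_{uw}$ to exceed $(Z_w-Z_u)^+$. This gives the offers of $Q_Z$. The factor $e^{-(Z_u-x_u)}$ is the probability that the additional offer $o_{uu}$ lies below $x_u$, so that there is no loop at $u$. The first assertion follows.

Put
$$A(x)=\int_0^xa(y)\,dy,\qquad A_{uw}=A(\min(Z_u,Z_w)),\qquad a_u=a(Z_u).$$
Multiplying the distribution functions of the offers gives, for $0\le x\le Z_u$,
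$$Q_Z(x_u\le x)=\frac{a(x)}{a_u},\qquad Q_Z(x_u\le x,\ p(u)=w)=\frac{A(\min(x,Z_w))}{a_u}. \tag{7}$$
In particular, $p(u)=w$ with probability $A_{uw}/a_u$, and
$$a_u=a(0)+\sum_wA_{uw}. \tag{8}$$

Let the columns of $C$ also choose parents with these probabilities. This can only make circuits more likely. By the matrix-tree theorem, independent parents chosen with probabilities $P_{uw}$ form no circuit or loop with probability $\det(\mathrm{Id}-P)$. Thus
$$Q_Z(\mathcal F)\ge\frac{\det B}{\prod_ua_u},\qquad B=\operatorname{diag}(a_u)-(A_{uw}).$$

Number the columns so that $Z_1\ge\dots\ge Z_m$. By (8), the all-ones vector is an eigenvector of $B$ with eigenvalue $a(0)$. For $n\ge2$, take the vector with $n-1$ initial ones, then $-(n-1)$, then zeros. Substitution, again using (8), shows that it is an eigenvector with eigenvalue $a_n$. These $m$ vectors are orthogonal, and $a_1=1$. So the quotient above equals $a(0)$. ∎

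We shall use two bounds on $A$. The function $a$ is nondecreasing, and its logarithmic derivative on $(0,q)$ is at least $m/2$. Hence
$$A(x)\le\tau a(x)\quad(x\le\tau),\qquad A(x)\le2a(x)/m\quad(x\le q). \tag{9}$$

### c) Growth of the Set of Rising Columns:

For $G\subseteq C$ and $Z=Z(M,v)$, define
$$X^\varepsilon=\{u:\ v_j-\delta(j,u)\ge Z_u-\varepsilon\text{ for some }j\in G\}.$$
These are the columns reached when the values on $G$ are raised by $\varepsilon$. Put
$$K=k\lambda,\qquad N_0=100KL,\qquad N_1=\frac m{4L},\qquad\varepsilon(N)=\frac{10^5}{\alpha m}\sqrt{\frac{KL}N}.$$
Then $N_0\le N_1$. The *grid* is the set of multiples of $m^{-3}$.

*Lemma 5: Except with probability $m^{-k}$, the following holds for every optimal $M$ with at most $k$ free columns, every $v$ on the grid for which $Z(M,v)$ is regular, and every $G\subseteq C$. If $N=|X^0|$ lies in $[N_0,2N_1]$, then $|X^{\varepsilon(N)}|\ge4N$.*

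*Proof:* Fix $I,J,v,G$. Almost surely $X^0$ equals the set $X$ consisting of $G$ and the columns whose chain of parents reaches $G$. Write $N=|X|$ and $\varepsilon=\varepsilon(N)$.

Call $u\in J\setminus X$ *near* if $o_{uw}\ge x_u-\varepsilon$ for some $w\in X$. Let $Y$ be the set of $u\in J\setminus X$ whose chain $u,p(u),p(p(u)),\dots$ contains a near column. Then $Y\subseteq X^\varepsilon$. We shall prove, for every regular $Z$, that
$$Q_Z\big(N_0\le N\le2N_1,\ |Y|<4N\big)\le3e^{-10K}. \tag{10}$$
By Lemma 4, passing to the true law multiplies this bound by at most $1/a(0)\le e^L$. There are at most $m^{6k}$ choices of $I,J,v,G$, and $3e^Lm^{-4k}\le m^{-k}$. So (10) implies the lemma. We work under $Q_Z$ in four steps.

*1) At least half of $X$ is high.* Examine the columns of $X$ one at a time, starting with $G$, and reveal each time which columns have the examined one as parent. Consider the first $n\le2N_1$ examinations. By (7) and (9), a low column not yet found is found in a given examination with conditional probability at most
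$$\frac{2/m}{1-n\tau}\le\frac4m.$$
The number of low columns found is thus dominated by a binomial variable of mean at most $n/25$. It reaches $n/4$ with probability at most $(4e/25)^{n/4}\le e^{-n/5}$.

Sum over $n\ge N_0$, and note that $|G|\le k\le N_0/4$. Except with probability $e^{-10K}$, a set $X$ with $N_0\le N\le2N_1$ contains at least $N/2$ high columns.

*2) Each other marked column has a chance of being near.* Condition on such a set $X$. The rows of offers to the columns $u\in J\setminus X$ remain independent, each conditioned on $p(u)\notin X$. Put
$$\pi_u=a_u-\sum_{w\in X}A_{uw}=a(0)+\sum_{w\notin X}A_{uw}. \tag{11}$$
Since $N\tau\le1/2$, we have $\pi_u\ge a_u/2$. The parent of $u$ is now $w\notin X$ with probability $A_{uw}/\pi_u\le2\tau$, and is $0$ with probability $a(0)/\pi_u$.

Let $y=\min(q,Z_u)$. By (7) and (9), the event $x_u\le y$ has conditional probability at least $a(y)/(2a_u)\ge\alpha/2$. Given $p(u)$ and a value $x_u\le y$, the differences $x_u-o_{uw}$ for high $w\in X$ are independent exponentials of mean one. As $\varepsilon N=o(1)$, the column $u$ is near with probability at least
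$$\frac\alpha2\big(1-e^{-\varepsilon N/2}\big)\ge\theta:=\frac{\alpha\varepsilon N}8.$$

*3) Chains of parents are long.* Put $h=\lfloor\sqrt{N/N_0}\rfloor$ and $r=\lceil Km/N\rceil$. The definitions give
$$rh^2\le\frac m{50L},\qquad h\le\frac{\sqrt{m/k}}L,\qquad\frac{625N}m\le\theta h\le1. \tag{12}$$

Perform $r$ trials. A trial starts at an independent, uniformly chosen column and follows its chain of parents, inspecting the offers to at most $h$ columns. It stops with *success* on inspecting a near column. It is *abandoned* if it starts at a low column or in $X$. It is also abandoned on reaching $0$, a column of $C$, or a column already inspected in this or an earlier trial.

Condition on the earlier trials. Abandonment at the start has probability at most
$$\frac1{100}+\frac{N+k+rh}m=\frac1{100}+o(1).$$
By (12), a later arrival in $C$ or at an inspected column has probability at most
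$$2\tau h(k+rh)\le\frac1{25}+o(1).$$

To bound arrivals at $0$, we claim that the $n$-th inspection of the trial is made at $u$ with probability at most $2\pi_u/(\alpha m)$. For $n=1$ this holds because high columns have $\pi_u\ge\alpha/2$. It passes from $n$ to $n+1$ because, by (11) and the symmetry of $A_{uw}$,
$$\sum_{u\in J\setminus X}\pi_u\frac{A_{uw}}{\pi_u}\le\pi_w.$$
Hence the trial reaches $0$ with probability at most $2ha(0)/\alpha\le6hk/(\alpha m)=o(1)$.

The trial is therefore abandoned with probability at most $1/2$. Let $\beta$ be its probability of success. Each of its $h$ inspections takes place with probability at least $1/2-\beta$. An inspection reveals a new row of offers, so it succeeds with conditional probability at least $\theta$. Thus $\beta\ge\theta h(1/2-\beta)$, and (12) gives
$$\beta\ge\theta h/4\ge80N/m.$$

*4) The set $Y$ is large.* The number of successes dominates a binomial variable of mean $80Nr/m\ge80K$. By the Chernoff bound, it is at most $40Nr/m$ with probability at most $e^{-10K}$.

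Every successful trial starts in $Y$, and the starting columns are independent of the offers. For any offers with $|Y|<4N$, Markov's inequality shows that at most $8Nr/m$ trials start in $Y$ with probability at least $1/2$. So $|Y|<4N$ has conditional probability at most $2e^{-10K}$. Together with Step 1, this proves (10). ∎

### d) From Many Columns to One:

*Proof of Theorem 2:* Assume the conclusions of Lemmas 3 and 5. Round $v$ and $v'$ down to the grid. By (3), this changes the sums and $\mu$ by $O(m^{-2})$, which is negligible in the claimed bound. After rounding, $Z(M,v'')$ is regular whenever $v\le v''\le v'$.

For $s>0$ and $G\subseteq C$, define
$$g_j(u)=v'_j-\delta(j,u)-Z_u(M,v),\qquad X_G(s)=\{u:\ g_j(u)\ge s\text{ for some }j\in G\}.$$
By (3),
$$S(Z(M,v'))-S(Z(M,v))=\int_0^\tau|X_C(s)|\,ds,\qquad\mu\ge s\,|X_{\{j\}}(s)|. \tag{13}$$

Let $s>0$ be on the grid, and put $G'=\{j\in G:v'_j-s\ge v_j\}$. Since $g_j\le v'_j-v_j$, we have $X_{G'}(s)=X_G(s)$. Let $v''_j=v'_j-s$ on $G'$, and $v''_j=v_j$ elsewhere. Then
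$$Z_u(M,v'')=Z_u(M,v)+\max\{0,\ \max_{j\in G'}g_j(u)-s\}.$$
For the data $v''$ and $G'$, it follows that $X^0=X_G(s)$ and $X^\varepsilon\subseteq X_G(s-\varepsilon)$ for $\varepsilon<s$. Thus, when $s>\varepsilon(n)$, Lemma 5 gives
$$n=|X_G(s)|\in[N_0,2N_1]\quad\Longrightarrow\quad|X_G(s-\varepsilon(n))|\ge4n. \tag{14}$$

We claim that, for $N_0\le N\le N_1$,
$$s\ge8R\,\varepsilon(N)\ \text{ and }\ |X_C(s)|\ge N\quad\Longrightarrow\quad\mu\ge N_1s/2. \tag{15}$$
Start with $G=C$, round $s$ down to the grid, and repeat the following $R$ times:

1) Decrease $s$ by $\varepsilon(N)$, this amount being rounded up to the grid.

2) If $|G|>1$, split $G$ into two nearly equal parts and keep the part with the larger set $X_G(s)$.

Suppose $X_G(s)$ has size $n\ge N$ before a repetition. By (14) and monotonicity, its size is at least $\min(4n,2N_1)$ after the first step. It is at least $\min(2n,N_1)$ after the second. At the end, $G$ is a single column and $|X_G(s)|\ge N_1$. The total decrease of $s$ is at most $3R\varepsilon(N)$, less than half its initial value. Now (13) gives (15).

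Put
$$s_0=3\mu/N_1+8R\,\varepsilon(N_1).$$
For $s\ge s_0$, take $N=\max\{N_0,\ N_1(s_0/s)^2\}$. Then $s\ge8R\varepsilon(N)$ and $\mu<N_1s/2$, so (15) forces $|X_C(s)|<N$. The integral in (13) is therefore at most
$$ms_0+N_1s_0+N_0\tau=O\big(L\mu+RL\sqrt{k\lambda/m}+k\lambda L^2/m\big).$$
Since $R=O(\lambda)$ and $L\sqrt{k/m}=o(1)$, this is the required bound. ∎

## 3. THE NUMBER OF ITERATIONS

### a) The Lower Bound:

*Proof of Theorem 1:* We follow $S(Z)$ in the ascending process. Suppose $n$ rows are closed. By (5), given the history, the increase of $S$ up to the next opening stochastically dominates an exponential variable of rate $n(1+O(\tau))$. Here we count the increase as infinite if the process is halted.

Take independent exponentials of rates $n$. Their sum over $k<n\le m$ has mean $\log(m/k)+O(1/k)$, and their sum over $k/2\le n\le k$ has mean $\log2+O(1/k)$. Both sums have variance $O(1/k)$, and $\tau\lambda=o(1)$. By Chebyshev's inequality and Lemma 1, the following hold with probability tending to one:

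(A) When the number of closed rows falls to $k$, we have $S\ge\log(m/k)-1$.

(B) From that moment until this number falls below $k/2$, the sum $S$ gains at least $1/2$.

Call the moment in (A) the first *checkpoint*. The later checkpoints are the ends of iterations, beginning with the iteration then in progress.

To each checkpoint we attach a marking $M^*$ of the open rows. At the end of iteration $t$ it is $M_t$. If the first checkpoint falls in iteration $t$, its marking is obtained by augmenting $M_{t-1}$ along the first path found for each root opened so far in that iteration.

In both cases $M^*$ is determined by the history and has at most $k$ free columns. By Section 1c) and Lemma 2, it supports both the vector $Z$ at this checkpoint and the vector $Z'$ at the next. Thus
$$Z=Z(M^*,v),\qquad Z'=Z(M^*,v'),\qquad v\le v',$$
and $Z'_u\le d_{bu}$ for all $u$ and every row $b$ closed at this checkpoint.

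Consider a checkpoint with at least $k/2$ closed rows, and put $\mu_0=\tau+12\lambda/k$. For a free column $j$ of $M^*$, let $Z^j$ be the vector obtained by raising $v_j$ alone until $S$ has gained $\mu_0$. This vector is determined by the history.

If raising $v_j$ alone to $v'_j$ gains more than $\mu_0$, then $Z^j\le Z'\le\tau$, and every closed row lies above $Z^j$. By (5), this has probability at most
$$\exp\Big(-\frac k2\cdot\frac{\mu_0-\tau}2\Big)=m^{-3}.$$
There are at most $m+1$ checkpoints and $m$ columns. So, with probability tending to one, the quantity $\mu$ of Theorem 2 is at most $\mu_0$ at all these checkpoints.

By (A), Theorem 2 applies to each of them. Since $1/k=O(\sqrt{k/m})$, the gain of $S$ up to the next checkpoint is at most
$$\Delta=cL\big(\mu_0+\lambda^{3/2}\sqrt{k/m}\,\big)=O\big(\lambda^{7/2}\sqrt{k/m}\,\big).$$
By (B), at least $1/(2\Delta)$ checkpoints have $k/2$ or more closed rows. All but the first are ends of distinct iterations, where the closed rows are exactly the free rows. Finally, $\sqrt{m/k}\ge\lambda^4$, so for large $m$
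$$\frac1{2\Delta}-1\ge\frac{\sqrt{m/k}}{\lambda^4}.$$
The last assertion of the theorem is the case $k=\lfloor m^{1/3}\rfloor$. ∎

### b) Comparison with the Computational Experience:

In the form given in [12], an iteration recomputes all $m^2$ reduced costs. Under the assumptions of Theorem 1, this form therefore needs at least $m^{7/3}/(\log m)^4$ elementary calculations, with probability tending to one. The exponent $2.5$ suggested by the experiments cannot be brought below $7/3$ by any myopic rule.

The ascending process can also be read as a parallel method of the kind studied in [1,2]. In each round, every free column searches for its own shortest augmenting path, the dual variables are merged by taking maxima, and one path is accepted for each root. If the accepted paths are chosen myopically, Theorem 1 bounds the number of these rounds as well.

Three cases are not settled here.

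i) Step 6' of [12] moves a mark to an admissible cell in a free column. Such moves are allowed in our Step 2. Step 6', however, decides on them by comparing provisional distance labels, which depend on the free rows. Theorem 1 makes no claim about rules that use this information.

ii) The normal costs also tested in [12] do not satisfy our assumption on $F$.

iii) We prove no upper bound on the number of iterations. For the usual augmenting rules, the true order may still be the $m^{1/2}$ that Weintraub reported.

## REFERENCES

1. Balas, E., D. Miller, J. Pekny and P. Toth, "A Parallel Shortest Augmenting Path Algorithm for the Assignment Problem," *Journal of the ACM*, Vol. 38, No. 4, pp. 985-1004, 1991.

2. Bertsekas, D. P. and D. A. Castañon, "Parallel Asynchronous Hungarian Methods for the Assignment Problem," *ORSA Journal on Computing*, Vol. 5, No. 3, pp. 261-274, 1993.

3. Buck, M. W., C. S. Chan and D. P. Robbins, "On the Expected Value of the Minimum Assignment," *Random Structures and Algorithms*, Vol. 21, pp. 33-58, 2002.

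4. Caracciolo, S., G. Sicuro and A. Sportiello, "Spanning Trees in the Assignment Problem: Two Theorems and Two Conjectures," arXiv:2608.22308, 2026.

5. Edmonds, J. and R. M. Karp, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," *Journal of the ACM*, Vol. 19, No. 2, pp. 248-264, 1972.

6. Frieze, A. and G. B. Sorkin, "The Probabilistic Relationship between the Assignment and Asymmetric Traveling Salesman Problems," *SIAM Journal on Computing*, Vol. 36, No. 5, pp. 1435-1452, 2007.

7. Karp, R. M., "An Algorithm to Solve the $m\times n$ Assignment Problem in Expected Time $O(mn\log n)$," *Networks*, Vol. 10, pp. 143-152, 1980.

8. Merris, R., "Degree Maximal Graphs Are Laplacian Integral," *Linear Algebra and Its Applications*, Vol. 199, pp. 381-389, 1994.

9. Mordant, G., "A Central Limit Theorem for the Random Assignment Problem," arXiv:2608.05123, 2026.

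10. Salez, J. and D. Shah, "Belief Propagation: An Asymptotically Optimal Algorithm for the Random Assignment Problem," *Mathematics of Operations Research*, Vol. 34, No. 2, pp. 468-480, 2009.

11. Tomizawa, N., "On Some Techniques Useful for Solution of Transportation Network Problems," *Networks*, Vol. 1, No. 2, pp. 173-194, 1971.

12. Weintraub, A., "The Shortest and the K-Shortest Routes as Assignment Problems," *Networks*, Vol. 3, pp. 61-73, 1973.
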